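# Learning Hidden Features Without Initialization: Minimax Regret under Adaptive Arm Pools

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a contextual bandit with hidden features, each of $K$ items has $d$ observed and $l$ unobserved features, and each of $N$ users has an unknown linear preference over all of them. The original regret guarantee for this model assumes a good initialization of a non-convex estimation problem. Without that assumption, and with users and candidate items chosen adaptively, the best bound we know of is $\tilde O(\sqrt{NKT})$, which is attainable without using any features.

We prove a better high-probability bound with no assumption on initialization, incoherence, conditioning or arrivals. For fixed dimensions, $N\ge K$ and $T\ge 2N^2$, it is
$$\tilde O\big(\sqrt{NT}+N^{1/3}K^{2/3}\sqrt T\big).$$
A lower bound with a single hidden feature matches it up to logarithms and a factor $K^{o(1)}$. Hiding the features therefore stops affecting the regret rate at $N=K^{4+o(1)}$ users. Our learner is not computationally efficient.

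**Keywords:** contextual bandits, hidden features, adaptive arm pools, minimax regret

## 1. INTRODUCTION

A recommender system rarely observes every attribute that makes an item attractive. The missing attributes belong to the item, however, so feedback from one user ought to help in serving the others. Wang, Wu and Wang [16] modeled this by appending an unknown vector to the observed features of each item. Their algorithm, hLinUCB, estimates these vectors and the users' preferences by alternating ridge regression.

Their Theorem 1 gives regret $\tilde O((d+l)\sqrt T)$ with high probability, provided the algorithm is properly initialized. The proof relies on geometric convergence of the estimates to the true parameters, and neither $N$ nor $K$ appears in the bound. It leaves open what it costs to find the hidden features in the first place.

We study this cost under the protocol usual for confidence-based linear bandits [1, 10], in which the next user and the pool of candidate items may depend on the past. Later work on low-rank rewards assumes random arrivals and permanently available items [9, 12]. For unrestricted adaptive pools and $N\ge K$, the existing methods that apply give nothing better than $\tilde O(\sqrt{NKT})$.

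Our main result improves that bound by a factor of $\min\{(N/K)^{1/6},\sqrt K\}$, and we show that the improvement is essentially the largest possible. The table gives the rates for fixed $d,l$ and $T\ge 2N^2$, omitting logarithmic and $K^{o(1)}$ factors.

| Number of users | Previous upper bound | Minimax regret (this paper) |
|---|---|---|
| $K\le N\le K^4$ | $\sqrt{NKT}$ | $N^{1/3}K^{2/3}\sqrt T$ |
| $N\ge K^4$ | $\sqrt{NKT}$ | $\sqrt{NT}$ |

One mechanism explains both bounds. An environment can conceal a hidden feature by withdrawing an item from a user whenever that user's feedback starts to be informative. The better the concealment, the sooner the environment runs out of user-item pairs. We quantify this trade-off from both sides, and balancing it produces the cube root.

## 2. RELATED WORK

Three lines of work are relevant: 1) bandits with hidden or low-rank structure; 2) bandits with adaptive action sets; and 3) the techniques behind our proofs.

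Kim et al. [11] study partially observed features with a single preference vector. With many users, the model of [16] is a contextual low-rank bandit. For i.i.d. users, full arm sets, and incoherent, well-conditioned, nearly square matrices of rank $r$, Jedra et al. [9] obtain regret $\tilde O(r^{5/4}(N+K)^{3/4}\sqrt T)$. For $r$ groups of identical users, Lee et al. [12] obtain $\tilde O(\sqrt{r^3(N+K)T})$, and Lu and Zhang [13] replace $r^3$ by $r$. Lee et al. ask about general low-rank matrices and about adversarial contexts. We treat both together and also let the arm set change.

Among methods that tolerate adaptive pools of size $m$, SquareCB [6] and Feel-Good Thompson sampling [18] give $\tilde O(\sqrt{m((d+l)N+lK)T})$ in our model. The multi-task algorithm of Hu et al. [7] serves all users in parallel. With items encoded as basis vectors, its bound also contains a term $\sqrt{NKT}$. Jin [10] determines the price of adaptive pools when all features are observed, and we use his notion of an adaptive environment.

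We pass from Bayesian to worst-case regret by minimax duality, as in [5], and use the information-theoretic analysis of Thompson sampling of Russo and Van Roy [15]. Lemma 1 uses a log-determinant potential in the spirit of [1, 17]. Lemma 2 uses a discrete form of Tanaka's formula [14].

The lower bound uses the second-moment method [8] and a splitting of posteriors as in [4]. Its base graph is a variant of the Ruzsa–Szemerédi graphs of Alon, Moitra and Sudakov [2]. Hiding induced matchings in such graphs is a familiar device in streaming lower bounds [3].

## 3. METHODOLOGY

We first state the model and reduce it to a finite game. We then bound the value of that game and turn its solution into a learner. All proofs are in the Appendix.

### 3.1 Hidden Features under Adaptive Arm Pools

As in [16], arm $a\in[K]$ has fixed features $\mathbf z_a=(\mathbf x_a,\mathbf v_a)$, where $\mathbf x_a\in\mathbb R^d$ is known and $\mathbf v_a\in\mathbb R^l$ is hidden, with $l\ge1$. User $u\in[N]$ has an unknown parameter $\boldsymbol\theta_u\in\mathbb R^D$, where $D=d+l$.

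In round $t$ the environment reveals a user $u_t$ and a nonempty pool $\mathcal A_t$ of at most $m$ arms, where $2\le m\le K$. This choice may be random, and may depend on the parameters and on all earlier rounds. The learner picks $a_t\in\mathcal A_t$ and observes
$$r_t=\mathbf z_{a_t}^\top\boldsymbol\theta_{u_t}+\eta_t .$$
The noise is centered and $\sigma$-sub-Gaussian given everything that precedes it. The regret is
$$\mathbf R(T)=\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\mathbf z_a^\top\boldsymbol\theta_{u_t}-\mathbf z_{a_t}^\top\boldsymbol\theta_{u_t}\Big).$$

We assume $\|\mathbf z_a\|_2\le L$ and $\|\boldsymbol\theta_u\|_2\le S$, and normalize $L=S=\sigma=1$. In general the upper bound is multiplied by $\max\{LS,\sigma\}$. The learner knows $N,K,m,l,T$ and a confidence level $\delta\in(0,1)$. The notation $\tilde O$ hides absolute constants and powers of $\ln(2NKDT/\delta)$.

**A finite game.** Let $M=1+\sqrt{2\ln(4T/\delta)}\ge2$. Restrict the coordinates of all $\boldsymbol\theta_u$ and $\mathbf v_a$ to multiples of $\delta/(8DT)$. Playing the pair $c=(u,a)$ now returns $y_t\in\{-1,1\}$ with mean
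$$\mu_c=\mathbf z_a^\top\boldsymbol\theta_u/M\in[-\tfrac12,\tfrac12],$$
and regret is measured with these means. Write $V=(\mathbf v_a)_{a\in[K]}$. There are at most $e^h$ values of $V$ and at most $e^H$ values of the whole parameter, where
$$h=\tilde O(lK),\qquad H=\tilde O(DN+lK).$$

A pure strategy of the environment is a parameter together with a map from histories to users and pools. Both players have finitely many pure strategies. Let $\mathcal B$ be the value of this game, with expected regret as the payoff. By the minimax theorem, we can bound $\mathcal B$ by bounding the Bayesian regret under every prior on the environment's pure strategies.

**Bayesian notation.** Fix such a prior. Let $\mathcal F_t$ be the history up to and including $(u_t,\mathcal A_t)$, and write $\mathbb E_t,\mathbb P_t$ for conditioning on it. Let $a_t^*$ be the best arm in $\mathcal A_t$, with ties broken by index. *Thompson sampling* draws $a_t$ from $p_t(a)=\mathbb P_t(a_t^*=a)$ using fresh randomness. Put $c_t=(u_t,a_t)$, and for each pair $c$ define
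$$\hat\mu_t(c)=\mathbb E_t\mu_c,\qquad \mu_t^V(c)=\mathbb E[\mu_c\mid\mathcal F_t,V],\qquad s_t(c)=\mathrm{Var}(\mu_c\mid\mathcal F_t,V),$$
$$\alpha_t(c)=\mathbb E_t(\mu_c-\hat\mu_t(c))^2,\qquad \beta_t(c)=\mathbb E_t(\mu^V_t(c)-\hat\mu_t(c))^2 .$$
Pinsker's inequality and the chain rule for mutual information give
$$\mathbb E\sum_t\alpha_t(c_t)\le2H,\qquad \mathbb E\sum_t\beta_t(c_t)\le 2h. \tag{1}$$

The quantity $\sqrt{s_t(c)}$ is the confidence width of a learner who knows $V$. Our first lemma shows that old widths remain usable. For $i\ge0$, call the visits numbered $2^i,\dots,2^{i+1}-1$ of one user an *epoch*.

**LEMMA 1.** *Let $\kappa=(D+1)(1+\ln(3T^2))$. There are random variables $\xi_t\ge0$ with $\mathbb E\sum_t\xi_t^2\le8\kappa T$ such that, for all rounds $j\le t$ of the same epoch and all pairs $c=(u_t,a)$,*
$$|\mu_c-\mu_t^V(c)|\le\xi_t\sqrt{s_j(c)+1/T}.$$

The difficulty is that $s_t(c)$ depends on $V$. A pair may look well understood on average and yet be very uncertain under a few values of $V$.

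To track such values, we use probes. A *probe* consists of a pair $c$, a stopping time $\tau$ (possibly infinite), and an event $G$ determined by $V$ and $\mathcal F_\tau$. Put $\psi=\mathbf 1_G+1/m$. For $t\ge\tau$ define
$$b_t=\frac{\mathbb E_t[\psi\,(\mu_c-\hat\mu_t(c))]}{\mathbb E_t\psi},\qquad Q_t=\frac{\mathbb E_t[\psi\,(\mu_c-\hat\mu_t(c))^2]}{\mathbb E_t\psi}\le1 .$$
Condition on $V$, and use Jensen's inequality and $\psi/\mathbb E_t\psi\le2m$. This gives
$$b_t^2\le2m\beta_t(c),\qquad \mathbb E_t[\mathbf 1_G\,s_t(c)]\le\big(\mathbb P_t(G)+1/m\big)Q_t. \tag{2}$$

Fix $\epsilon\in(0,1/16]$. The probe is *quiet* in round $t$ if $\alpha_t(c)\le Q_t/4$ and $b_t^2\le\epsilon^2Q_t$. A probe that is not quiet satisfies
$$Q_t\le4\alpha_t(c)+2m\beta_t(c)/\epsilon^2, \tag{3}$$
so its uncertainty is paid for by (1). The key step is that a probe cannot be quiet often.

**LEMMA 2.** *Fix a probe and $\Delta>0$. The expected number of rounds $t\ge\tau$ in which $c_t=c$, the probe is quiet, and $\Delta^2<Q_t\le4\Delta^2$ is at most*
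$$O(\ln m)\Big(\frac{\epsilon}{\Delta^2}+\frac1\Delta\Big)\,\mathbb P(\tau<\infty).$$

Estimating $\mu_c$ to accuracy $\Delta$ would take about $1/\Delta^2$ plays. For small $\Delta$, Lemma 2 saves a factor of $\epsilon$. Applying it to $\tilde O(NK)$ suitable probes yields the following bound.

**LEMMA 3.** *For every prior and every $\epsilon\in(0,1/16]$, the Bayesian regret of Thompson sampling in the finite game is*
$$\tilde O\Big(\sqrt{DT\,\big(DN+lmK/\epsilon^2+NK\epsilon\big)}+NK/\epsilon\Big).$$
*Hence $\mathcal B$ obeys the same bound.*

Let $\pi^*$ be a minimax strategy of the learner, written as a map from histories to distributions over arms. Both $\pi^*$ and $\mathcal B$ can be found by a finite linear program. Algorithm 1 runs several copies of $\pi^*$ to obtain a guarantee with high probability.

**Algorithm 1: Minimax learning of hidden features**

1. Set $k=\lceil\log_2(4/\delta)\rceil$ and $\omega=3k\sqrt{2T\ln(8k/\delta)}$. Start $k$ active copies of $\pi^*$, each with score $0$.
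2. For $t=1,\dots,T$:
   - Receive $(u_t,\mathcal A_t)$ and pass it to a copy $i_t$ drawn uniformly from the $k_t$ active copies.
   - Play that copy's arm and observe $r_t$.
   - Draw $y_t\in\{-1,1\}$ with mean $\max\{-1,\min\{1,r_t/M\}\}$.
   - Report $y_t$ to copy $i_t$ and add $k_ty_t$ to its score.
   - Deactivate each copy whose score is more than $2k\mathcal B+2\omega$ below the best active score.

### 3.2 Regret Analysis

The terms of Lemma 3 are balanced by
$$\epsilon=\max\Big\{\Big(\frac{lm}{N}\Big)^{1/3},\ \Big(\frac{NK}{DT}\Big)^{1/3}\Big\}. \tag{4}$$
Our learner runs Algorithm 1 if $\epsilon\le1/16$. Otherwise it runs UCB with a separate estimate for each user-arm pair.

**THEOREM 1.** *For all parameters, every adaptive environment and every $T$, with probability at least $1-\delta$ this learner satisfies*
$$\mathbf R(T)=\tilde O\Big(D\sqrt{NT}+\sqrt D\,(lm)^{1/6}N^{1/3}\sqrt{KT}+(NK)^{2/3}(DT)^{1/3}\Big).$$

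The first term is the bound obtained by revealing all hidden features and running the linear bandit algorithm of [1] for each user. The second term is the cost of hiding them. The third is at most the second once $T\ge N^2K/m$.

For fixed $d,l$, unrestricted pools ($m=K$) and $T\ge N^2$, the bound is
$$\tilde O\big((\sqrt N+N^{1/3}K^{2/3})\sqrt T\big).$$
Shorter horizons also benefit. For fixed $d,l$, the ratio of Theorem 1 to $\sqrt{NKT}$ is
$$\tilde O\big(K^{-1/2}+(m/N)^{1/6}+(NK/T)^{1/6}\big).$$

Compared with Theorem 1 of [16], the result needs no initialization, no condition on a Hessian and no convergence rate. It is a guarantee for a different learner, and we make no claim about hLinUCB itself.

## 4. WORST-CASE ENVIRONMENTS

In place of experiments, we test Theorem 1 against explicit hard instances.

**THEOREM 2.** *There is an absolute constant $C$ with the following property. Let $\nu=\min\{N,K\}\ge2$, $m=K$ and $T\ge N(N+K)$. For every learner there is an instance with one hidden feature, zero observed features and standard Gaussian noise on which*
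$$\mathbb E\,\mathbf R(T)\ge\max\Big\{\tfrac1{12}\sqrt{NT},\ \ e^{-C(\ln\nu)^{2/3}}(\nu/N)^{1/6}\sqrt{NKT}\Big\}.$$

For $N\ge K$ the second term is $N^{1/3}K^{2/3-o(1)}\sqrt T$. Combining Theorem 2 with per-pair UCB and with Theorem 1 at $\delta=1/T$ gives the minimax rate.

**COROLLARY 1.** *Fix $d\ge0$ and $l\ge1$. For $N,K\ge2$, unrestricted pools and $T\ge N(N+K)$, the minimax expected regret is*
$$\min\big\{\sqrt{NK},\ \sqrt N+N^{1/3}K^{2/3}\big\}\sqrt T$$
*up to logarithmic factors and a factor $\nu^{o(1)}$.*

The construction has two parts. The first is the counterpart of Lemma 2 and is responsible for the exponent of $N$. A *stream* is a sequence of at most $n$ unit-variance Gaussian rewards with a common mean. It may be closed after any reward.

**LEMMA 4.** *Let $0<\Delta\le\gamma\le1$. There is a randomized closing rule, which may use the mean, with the following property. Let $P_0$ be the law of the stream when the mean is $0$, and $P_1$ its law when the mean is uniform on $\{\pm\Delta\}$. Then*
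$$\mathbb E_{P_0}(dP_1/dP_0)^2\le e^{2n\gamma^2\Delta^2},\qquad P_1(\text{closed early})\le n\Delta^2/\gamma .$$

The second part hides the pairs with nonzero mean inside a rank-one pattern.

**LEMMA 5.** *Let $\nu\ge2$. There are a number $B$ with $2^{25}\le B\le e^{O((\ln\nu)^{2/3})}$, a fixed set $\mathcal E\subseteq[N]\times[K]$, and random sets $U\subseteq[N]$ and $A\subseteq[K]$, such that $\mathcal S=\mathcal E\cap(U\times A)$ satisfies:*

*(a) Each user is in at most one pair of $\mathcal S$. The size $|\mathcal S|$ is deterministic and at least $N/(2B^5)$.*

*(b) Every $c\in\mathcal E$ belongs to $\mathcal S$ with the same probability $\pi\le2B^5/K$.*

*(c) For an independent copy $\mathcal S'$ and every $c\in\mathcal E$,*
$$\mathbb E\Big[\exp\Big(\frac{\nu\,|\mathcal S\cap\mathcal S'|}{NB^2}\Big)\ \Big|\ c\in\mathcal S\cap\mathcal S'\Big]\le e .$$

## 5. CONCLUSIONS

We removed the initialization assumption from hidden feature learning. For fixed dimensions, unrestricted adaptive pools and long horizons, we also determined the minimax regret up to subpolynomial factors. Sharing hidden features begins to help when users outnumber items, and it is as good as observing them once there are about $K^4$ users.

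Our learner solves a game of enormous size, and we do not know whether an efficient learner attains the same rate. We also have not shown that the dependence on $m$, $d$ and $l$, or the $T^{1/3}$ term, is optimal.

## APPENDIX

Symbols introduced inside a proof are local to it.

### Proof of Lemma 1

Condition on the history $\mathcal F_\tau$ at the first round $\tau$ of an epoch of user $u$. Put $\phi=(1,\boldsymbol\theta_u)$ and, for $\tau\le j\le T$,
$$\Gamma_j=I/T+\mathbb E[\phi\phi^\top\mid\mathcal F_j,V].$$
Then $I/T\preceq\Gamma_j\preceq3I$.

Let $A_\tau=\Gamma_\tau^{-1}$. For $j>\tau$, let $\lambda_1,\dots,\lambda_{D+1}$ be the eigenvalues of $\Gamma_j^{1/2}A_{j-1}\Gamma_j^{1/2}$. Define $A_j$ by letting $\Gamma_j^{1/2}A_j\Gamma_j^{1/2}$ have the same eigenvectors, with eigenvalues $\max\{\lambda_i,1\}$. Then
$$A_j\succeq A_{j-1},\qquad A_j\succeq\Gamma_j^{-1},\qquad A_j\preceq A_{j-1}+\Gamma_j^{-1}.$$
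Moreover,
$$\mathbb E[\phi^\top(A_j-A_{j-1})\phi\mid\mathcal F_j,V]\le\mathrm{tr}\big(\Gamma_j(A_j-A_{j-1})\big)=\sum_i(1-\lambda_i)_+\le\ln\frac{\det A_j}{\det A_{j-1}} .$$
We have $A_\tau\succeq I/3$, $A_T\preceq T^2I$ and $\mathbb E\,\phi^\top A_\tau\phi\le D+1$. Summing over $j$ shows that
$$\Xi:=\max_{\tau\le j\le T}\phi^\top\Gamma_j^{-1}\phi\le\phi^\top A_T\phi$$
has conditional expectation at most $\kappa$.

Let $\Xi_t$ be this variable for the epoch containing round $t$. Epoch $i$ of a user has at most $2^i$ rounds, and the sum of $2^i$ over all epochs that start is at most $2T$. Hence $\mathbb E\sum_t\Xi_t\le2\kappa T$.

For $c=(u_t,a)$, write $\mu_c-\mu_j^V(c)=\phi^\top w$ with $w=(-\mu_j^V(c),\mathbf z_a/M)$. This vector is determined by $(\mathcal F_j,V)$ and has norm at most one. By Cauchy–Schwarz,
$$(\mu_c-\mu_j^V(c))^2\le\Xi_t\,w^\top\Gamma_jw\le\Xi_t\,(s_j(c)+1/T).$$
Finally, $\mu_c-\mu_t^V(c)$ equals $\mu_c-\mu_j^V(c)$ minus its conditional expectation given $(\mathcal F_t,V)$. So the lemma holds with
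$$\xi_t=\sqrt{\Xi_t}+\mathbb E[\sqrt{\Xi_t}\mid\mathcal F_t,V],$$
which satisfies $\mathbb E\xi_t^2\le4\mathbb E\,\Xi_t$. ∎

### Proof of Lemma 2

Split the rounds in question into $O(\ln m)$ classes according to the interval $[2^i/m,2^{i+1}/m)$ that contains $\mathbb E_t\psi$. Fix a class and call its rounds *counted*.

A counted round exists with probability at most $\mathbb P(\tau<\infty)$. Condition on $(\mathcal F_{t_0},a_{t_0})$, where $t_0$ is the first one, and let $P$ be the conditional law. It suffices to bound the expected number of counted rounds under $P$ by $O(\epsilon/\Delta^2+1/\Delta)$. Write $\mu=\mu_c$.

*Step 1: a hidden bit.* Extend the space by a bit $\zeta$, and define
$$\bar P(\,\cdot\,,\zeta=0)=\tfrac12P,\qquad \bar P(\,\cdot\,,\zeta=1)=\frac{\psi}{2\,\mathbb E_{t_0}\psi}\,P .$$
Consider $\bar P$ given $(\mathcal F_t,a_t)$, for $t\ge t_0$. Recall that $a_t$ is independent of the parameters given $\mathcal F_t$. On $\zeta=0$, the law of $\mu$ is its usual posterior. On $\zeta=1$, it is that posterior reweighted by $\psi$.

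The odds of $\zeta=1$ are $\mathbb E_t\psi/\mathbb E_{t_0}\psi$, which lies in $[1/2,2]$ in counted rounds. Since $\psi$ is determined by $V$ and the past, a play of $c$ still returns $y$ with probability $(1+y\mu)/2$ given the past, $\mu$ and $\zeta$.

*Step 2: a budget.* Let $(\mathcal H_j)$ be the filtration that lists $\sigma(\mathcal F_t,a_t)$ and then $\sigma(\mathcal F_t,a_t,y_t)$, for $t=t_0,\dots,T$. Under $\bar P$, put
$$q_j=\bar{\mathbb E}[\zeta\mid\mathcal H_j],\qquad \bar\mu_j=\bar{\mathbb E}[\mu\mid\mathcal H_j],\qquad Y_j=\mathrm{Cov}(\zeta,\mu\mid\mathcal H_j).$$
The law of total covariance gives
$$\bar{\mathbb E}[Y_{j+1}-Y_j\mid\mathcal H_j]=-\bar{\mathbb E}[(q_{j+1}-q_j)(\bar\mu_{j+1}-\bar\mu_j)\mid\mathcal H_j].$$
Under $\bar P$ we have $\mathrm{Var}\,\zeta=1/4$ and $\mathrm{Var}\,\mu\le(\alpha_{t_0}(c)+Q_{t_0})/2\le4\Delta^2$. Cauchy–Schwarz and the orthogonality of martingale increments therefore give
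$$\bar{\mathbb E}|Y_j|\le\Delta\ \text{ for all } j,\qquad \bar{\mathbb E}\sum_j|q_{j+1}-q_j|\,|\bar\mu_{j+1}-\bar\mu_j|\le\Delta .$$

Let $\rho=\epsilon\Delta+\Delta^2$. Let $f$ be the convex function with $f(0)=0$ and $f'(x)=\max\{-1,\min\{1,x/(2\rho)\}\}$, so that $0\le f(x)\le|x|$. Define
$$J_j=f(Y_{j+1})-f(Y_j)-f'(Y_j)(Y_{j+1}-Y_j)\ge0 .$$
Telescoping, with the bounds above and $|f'|\le1$, yields
$$\bar{\mathbb E}\sum_jJ_j\le2\Delta. \tag{5}$$

*Step 3: each counted round uses part of the budget.* Let step $j$ reveal the reward $y$ of a counted round. Drop the indices, and take expectations under $\bar P$ given $\mathcal H_j$. We have $q\in[1/3,2/3]$, $\bar\mu=\hat\mu+qb$ and $Y=q(1-q)b$. Since $|b|\le2\epsilon\Delta$, it follows that $|Y|\le\rho$.

Put $X=\mu-\bar\mu$. Observing $y$ multiplies the conditional law by $1+gX$, where $g=y/(1+y\bar\mu)$ and $2/3\le|g|\le2$. Hence
$$Y_{j+1}-Y_j=g\,\bar{\mathbb E}[(\zeta-q)X^2]-g^2Y\,\bar{\mathbb E}X^2
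=g\,q(1-q)\big(Q-\alpha-2qb^2-gb\,\bar{\mathbb E}X^2\big).$$
Because the probe is quiet, $\alpha\le Q/4$, $b^2\le Q/256$, $|b|\le1/16$ and $\bar{\mathbb E}X^2\le Q$. The last bracket is thus at least $Q/2$, and
$$|Y_{j+1}-Y_j|\ge\tfrac23\cdot\tfrac29\cdot\tfrac12Q\ge\Delta^2/14 .$$
Now $f''=1/(2\rho)$ on $(-2\rho,2\rho)$, while $|Y|\le\rho$ and $\Delta^2/14\le\rho$. So $J_j\ge\Delta^4/(784\rho)$.

By (5), the expected number of counted rounds under $\bar P$ is at most $1568\rho/\Delta^3$. Since $P\le2\bar P$, under $P$ it is at most $3136(\epsilon/\Delta^2+1/\Delta)$. ∎

### Proof of Lemma 3

In round $t$, we write $a$ for the pair $(u_t,a)$.

*Step 1: choosing the probes.* The *scales* are $w=2^{-i}$ for $0\le i\le\lceil\log_2T\rceil$. For each epoch, arm $a$ and scale $w$, we build a chain of probes for the corresponding pair. The first probe starts in the first round of the epoch, with $G$ the sure event. In each round $t$ of the epoch, before $a_t$ is drawn, repeat the following while it applies:

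> If the current probe has $\mathbb P_t(G)>1/m$ and $Q_t\le w^2/4$, replace it by a new probe with event $G\cap\{s_t(a)>w^2\}$.

By Markov's inequality and (2), the new event has $\mathbb P_t$-probability at most
$$(\mathbb P_t(G)+1/m)/4\le\mathbb P_t(G)/2.$$
So the repetition terminates.

Let $(\tau_k,G_k)$, $k\ge0$, be the successive probes of a chain. By induction, $\mathbb P(G_k,\tau_k<\infty)\le2^{-k}$. A replacement requires $\mathbb P_t(G_k)>1/m$, so $\mathbb P(\tau_{k+1}<\infty)\le m2^{-k}$. A chain therefore has $O(\ln m)$ probes in expectation, and the expected total number of probes is $\tilde O(NK)$.

*Step 2: what the probes certify.* After the replacements of round $t$, let $Q_t^*(a)$ be the largest $Q_t$ among the current probes of arm $a$ in this epoch. Fix a probe attaining it, called the *witness*.

Call a scale *settled* if its current event has $\mathbb P_t(G)\le1/m$. An unsettled scale $w$ has $Q_t>w^2/4$. Let $w_t(a)$ be the smallest settled scale and $G_t(a)$ its event. If no scale is settled, put $w_t(a)=1$ and $G_t(a)=\emptyset$.

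If no scale is settled, then $Q_t^*(a)>1/4$. Otherwise, either $w_t(a)\le1/T$ or the scale $w_t(a)/2$ is unsettled. In every case,
$$w_t(a)^2\le16Q_t^*(a)+1/T.$$
Outside $G_t(a)$, some round $j\le t$ of the epoch has $s_j(a)\le w_t(a)^2$. Lemma 1 and (2) now give
$$|\mu_a-\mu_t^V(a)|\le\xi_t\sqrt{16Q_t^*(a)+2/T}+\mathbf 1_{G_t(a)}|\mu_a-\mu^V_t(a)|, \tag{6}$$
$$\mathbb E_t\big[\mathbf 1_{G_t(a)}(\mu_a-\mu_t^V(a))^2\big]\le2Q_t^*(a)/m. \tag{7}$$

*Step 3: summing over the played arms.* Call arm $a$ *raw* in round $t$ if its witness is quiet and $Q_t^*(a)>\epsilon^2$. Let $I_t(a)$ be the indicator that it is not raw. Both $I_t(a)$ and $Q_t^*(a)$ are $\mathcal F_t$-measurable.

Apply Lemma 2 to all probes with $\Delta=\epsilon,2\epsilon,4\epsilon,\dots$. This gives
$$\mathbb E\sum_t(1-I_t(a_t))=\tilde O(NK/\epsilon). \tag{8}$$

Next let $W=\mathbb E\sum_tI_t(a_t)Q_t^*(a_t)$. There are three contributions.

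- Rounds whose witness is not quiet contribute at most $8H+4mh/\epsilon^2$, by (3) and (1).
- Rounds with $Q_t^*(a_t)\le1/T$ contribute at most $1$.
- The other rounds are covered by Lemma 2 with $O(\ln 2T)$ values $\Delta=\epsilon/2,\epsilon/4,\dots$. Each value contributes at most $4\Delta^2\cdot\tilde O(NK)(\epsilon/\Delta^2+1/\Delta)=\tilde O(NK\epsilon)$.

Thus
$$W=\tilde O\big(DN+lmK/\epsilon^2+NK\epsilon\big). \tag{9}$$

*Step 4: the regret.* Given $\mathcal F_t$, the arms $a_t$ and $a_t^*$ have the same law, and $a_t$ is independent of the parameters. The Bayesian regret therefore equals
$$\mathbb E\sum_t\big(\mu_{a_t^*}-\hat\mu_t(a_t^*)\big).$$
Each summand is at most one, so rounds in which $a_t^*$ is raw contribute at most (8). In the other rounds, split the summand at $\mu_t^V(a_t^*)$ and use (6). We bound the three resulting terms by Cauchy–Schwarz.

By (1) and $|\mathcal A_t|\le m$,
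$$\mathbb E\sum_t|\mu_t^V(a_t^*)-\hat\mu_t(a_t^*)|\le\mathbb E\sum_t\sum_{a\in\mathcal A_t}\sqrt{p_t(a)\beta_t(a)}\le\sqrt{2mhT}.$$
By Lemma 1,
$$\mathbb E\sum_t\xi_t\sqrt{16I_t(a_t^*)Q_t^*(a_t^*)+2/T}\le\sqrt{8\kappa T(16W+2)}.$$
By (7), the term containing $\mathbf 1_{G_t(a_t^*)}$ contributes at most
$$\mathbb E\sum_t\sum_{a\in\mathcal A_t}\sqrt{2p_t(a)I_t(a)Q_t^*(a)/m}\le\sqrt{2TW}.$$
Adding these bounds to (8) and substituting (9) proves the lemma. ∎

### Proof of Theorem 1

With $\epsilon$ as in (4), the claim is equivalent to
$$\mathbf R(T)=\tilde O\big(D\sqrt{NT}+\sqrt{D\epsilon NKT}\big). \tag{10}$$

Suppose first that $\epsilon>1/16$. With probability $1-\delta$, for every pair and every $n$, the average of its first $n$ rewards is within $\tilde O(n^{-1/2})$ of its mean. Whatever the pools, UCB then loses $\tilde O(n^{-1/2})$ on the $n$-th play of a pair. The total is $\tilde O(\sqrt{NKT})$, which implies (10).

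Now let $\epsilon\le1/16$. By (4), $lmK/\epsilon^2\le NK\epsilon$ and $NK/\epsilon\le\sqrt{D\epsilon NKT}$. So Lemma 3 bounds $\mathcal B$ by the right side of (10). We first analyze Algorithm 1 in the finite game, with a fixed parameter.

*Some copy is good.* For a history $\mathfrak h$ of one copy, let $F(\mathfrak h)$ be the largest probability, over all ways of choosing its future users and pools, that its regret exceeds $2\mathcal B$ by its $T$-th round. Markov's inequality gives $F(\emptyset)\le1/2$. Also $F=1$ once the regret has exceeded $2\mathcal B$.

Each round advances one copy. Whatever the user and pool, that copy's $F$ does not increase in expectation. So the product of $F$ over the copies is a supermartingale. With probability at least $1-2^{-k}\ge1-\delta/4$, some copy $i^*$ therefore has regret at most $2\mathcal B$ throughout.

*Bad copies are dropped.* Let $\mu_t^*$ be the best mean in round $t$. Let $g_i$ be the score of copy $i$, and let
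$$\rho_i=\sum_tk_t\mathbf 1\{i_t=i\}(\mu_t^*-\mu_{c_t}),$$
with sums running over the rounds so far. Then $\rho_i$ lies between the regret of copy $i$ and $k$ times that regret.

While $i$ is active, $g_i+\rho_i-\sum_t\mu_t^*$ is a martingale with increments bounded by $3k$. By the maximal Azuma inequality, with probability $1-\delta/4$ all these martingales stay in $[-\omega,\omega]$.

On both events, a copy is deactivated only if $\rho_i>2k\mathcal B$, so $i^*$ stays active. Comparing with $i^*$, every copy that survives a round has $\rho_i\le4k\mathcal B+4\omega$. The total regret is at most $k(4k\mathcal B+4\omega+1)$.

*Return to the original model.* Round the coordinates of the true unknown parameters toward zero onto the grid. This preserves the norm constraints and changes each mean reward by at most $\delta/(4T)$. Clipping changes the conditional mean of $r_t/M$ by at most
$$\frac1M\int_{M-1}^\infty2e^{-x^2/2}\,dx\le e^{-(M-1)^2/2}=\frac{\delta}{4T}.$$
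So the conditional law of $y_t$ is within total variation $\delta/(4T)$ of its law in the finite game.

An environment for the finite game can imitate the original one by drawing $r_t$ from its conditional law given $y_t$ and the past. The two interactions can then be coupled to agree with probability at least $1-\delta/4$. Altogether, with probability at least $1-\delta$,
$$\mathbf R(T)\le Mk(4k\mathcal B+4\omega+1)+1,$$
which gives (10). ∎

### Proof of Lemma 4

The rule keeps a number $w$, initially $0$. After a reward $y$ it computes
$$w^+=\frac{(1+w)e^{\Delta y}-(1-w)e^{-\Delta y}}{(1+w)e^{\Delta y}+(1-w)e^{-\Delta y}} .$$
If $|w^+|\le\gamma$, it sets $w=w^+$. Otherwise a *crossing* occurs. The rule then sets $w=0$ and closes the stream with probability

- $|w^+|$, if the mean is $0$;
- $2|w^+|/(1+|w^+|)$, if the mean is nonzero and has the sign of $w^+$;
- $0$, otherwise.

We claim that under $P_1$, while the stream is open, $w$ is the posterior expectation of the sign of the mean. By induction and Bayes' rule, $w^+$ is that expectation just after the reward. At a crossing, the conditional probability of closing is
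$$\frac{1+|w^+|}2\cdot\frac{2|w^+|}{1+|w^+|}=|w^+|.$$
Each sign survives with mass $(1-|w^+|)/2$, so the expectation returns to $0$. This proves the claim.

Given the rewards so far, the closing probabilities are thus the same under $P_0$ and $P_1$. Hence $dP_1/dP_0$ is the product, over the rewards, of
$$e^{-\Delta^2/2}(\cosh\Delta y+w\sinh\Delta y),$$
where always $|w|\le\gamma$. Under $P_0$, the conditional second moment of such a factor is
$$\cosh\Delta^2+w^2\sinh\Delta^2\le e^{\Delta^4/2+\gamma^2\Delta^2}\le e^{2\gamma^2\Delta^2}.$$
Iterated conditioning gives the first bound.

Under $P_1$, one reward carries at most $\Delta^2/2$ nats about the sign. By Pinsker's inequality, conditionally on the past,
$$\mathbb E(w^+)^2-w^2=\mathbb E(w^+-w)^2\le\Delta^2.$$
Each crossing resets $(w^+)^2$ to zero, so telescoping gives $\mathbb E\sum_{\text{crossings}}(w^+)^2\le n\Delta^2$. The probability of closing is therefore
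$$\mathbb E\sum_{\text{crossings}}|w^+|\le n\Delta^2/\gamma .$$
∎

### Proof of Lemma 5

Set
$$p=\max\{5,\lceil(\log_2\nu)^{1/3}\rceil\},\qquad B=2^{p^2},\qquad r=B/2^{4p+1},\qquad k=\lfloor\log_B\nu\rfloor .$$
Then $r$ is an integer, $0\le k\le p$, $(B/r)^k\le B^5$ and $r(k+1)\le B$. A matching is *induced* if no other edge joins two of its vertices.

*The base graph (after [2]).* Take two copies of $[2^p]^p$, each with $B$ points. The squared distance $\|x-y\|^2$ takes at most $8^p$ values. So some distance $\varrho$ is shared by at least $B^2/8^p$ pairs $(x,y)$. Regard these pairs as edges, and group them by $x+y$ into at most $2^pB$ classes.

The vertices of one class lie on a sphere of diameter $\varrho$ centered at $(x+y)/2$. Two points of that sphere are at distance $\varrho$ only if they are antipodal. So each class is an induced matching.

Classes with fewer than $r$ edges cover at most $B^2/(2\cdot8^p)$ edges, and no class has more than $B$ edges. Thus at least $B/(2\cdot8^p)\ge2r$ classes have $r$ or more edges. Keep $2r$ of them, trim each to $r$ edges, and call their union $\mathcal G$.

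*A random matching.* Let $\mathcal G^j$ join two strings of $j$ vertices when they are adjacent in $\mathcal G$ in every coordinate. Let $\mathcal M_0$ consist of the pair of empty strings. To form $\mathcal M_{j+1}$, each edge of $\mathcal M_j$ independently picks one of the $2r$ matchings uniformly, and is extended by each of that matching's $r$ edges.

By induction, $\mathcal M_j$ is an induced matching of $\mathcal G^j$. Indeed, if two covered strings are adjacent, their prefixes are matched to each other. Their last coordinates then lie in the same induced matching of $\mathcal G$, so they are matched too. The matching $\mathcal M=\mathcal M_k$ has $r^k$ edges and contains each edge of $\mathcal G^k$ with probability $(2r)^{-k}$.

Let $\mathcal M'$ be an independent copy. A common edge at level $j<k$ has $r$ common extensions with probability $1/(2r)$, and none otherwise. Let $Z_i$ count the common descendants of a common edge after $i$ levels, and put $\varphi_i=\mathbb Ee^{Z_i/B}$. Then $\varphi_0=e^{1/B}$, and inductively
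$$\varphi_{i+1}=1+\frac{\varphi_i^r-1}{2r}\le1+\frac{e^{r/B}-1}{2r}\le1+\frac1B\le e^{1/B}.$$
Conditioning on a given edge lying in $\mathcal M\cap\mathcal M'$ fixes only the choices of its $k$ ancestors. It leaves $k(r-1)$ independent side branches. Under this conditioning,
$$\mathbb E\,e^{|\mathcal M\cap\mathcal M'|/B}\le e^{(1+k(r-1))/B}\le e. \tag{11}$$

*Users and arms.* Assign $g=\lfloor N/B^k\rfloor$ users to each left vertex of $\mathcal G^k$, and $g'=\lfloor K/B^k\rfloor$ arms to each right vertex. Let $\mathcal E$ be the set of pairs whose vertices are adjacent. For each edge of $\mathcal M$, put all users of its left end into $U$, and put one uniformly random arm of its right end into $A$.

Since $\mathcal M$ is induced, each user of $U$ is in exactly one pair of $\mathcal S$. Also
$$|\mathcal S|=gr^k\ge\frac N{2B^5},\qquad \pi=\frac{(2r)^{-k}}{g'}\le\frac{2B^5}K .$$
This proves (a) and (b). Part (c) follows from (11), because $|\mathcal S\cap\mathcal S'|\le g|\mathcal M\cap\mathcal M'|$ and $g\le BN/\nu$. ∎

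### Proof of Theorem 2

It suffices to bound the average regret under a distribution over instances.

*The first term.* Let $v_1=1$ and $v_a=0$ for $a>1$. Offer the pool $\{1,2\}$ to each user $n=\lfloor T/N\rfloor$ times. Let the $\theta_u$ be independent and uniform on $\pm1/(2\sqrt n)$. Flipping one $\theta_u$ changes the law of the history by KL divergence at most $1/2$, hence by total variation at most $1/2$. Each of these rounds is therefore a mistake with probability at least $1/4$. The regret is at least $N\sqrt n/8\ge\sqrt{NT}/12$.

*The second term.* Take $B$ from Lemma 5 and put $\gamma=(\nu/N)^{1/3}$. We prove the lower bound $B^{-18}\sqrt{\gamma NKT}$. If $K<B^{11}$, it follows from the first term, so assume $K\ge B^{11}$. Set
$$n=\Big\lfloor\frac{T}{NK}\Big\rfloor,\qquad\Delta^2=\frac{\gamma}{4B^2n},\qquad j=\Big\lfloor\frac K{B^{11}}\Big\rfloor .$$
The assumption on $T$ gives $n\ge N/\nu=\gamma^{-3}$, so $\Delta\le\gamma$.

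Draw $U$ and $A$ from Lemma 5. Put $v_a=\mathbf 1\{a\in A\}$. Let $\theta_u$ be independent and uniform on $\{\pm\Delta\}$ for $u\in U$, and zero otherwise. Within $\mathcal E$, exactly the pairs of $\mathcal S$ have nonzero mean. Each pair of $\mathcal E$ has a stream governed by Lemma 4. By (a), given $\mathcal S$ the streams are independent, with law $P_1$ on $\mathcal S$ and $P_0$ elsewhere.

The environment makes $n$ sweeps through the users. In a sweep, it offers user $u$ all arms $a$ such that $(u,a)\in\mathcal E$ has an open stream. It removes each arm from the pool once it is played, and moves to the next user when the pool is empty. This takes at most $nNK\le T$ rounds. Any remaining rounds use pools with one arm.

Fix a sweep. Let $\mathcal L$ be the set of pairs that are among the first $j$ played by their user in that sweep. Then $|\mathcal L|\le Nj$, and $\mathcal L$ is a function of the streams and the learner's randomness.

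Let $\mathbb P_0$ be the law under which all streams are independent with law $P_0$. Let $\ell_c$ be the density, with respect to $\mathbb P_0$, of the law of the streams given $c\in\mathcal S$. Since $2n\gamma^2\Delta^2\le\nu/(NB^2)$, Lemma 4 and (c) give
$$\mathbb E_0\ell_c^2\le\mathbb E\big[e^{2n\gamma^2\Delta^2|\mathcal S\cap\mathcal S'|}\mid c\in\mathcal S\cap\mathcal S'\big]\le e .$$
Apply Cauchy–Schwarz twice, and use $|\mathcal E|=|\mathcal S|/\pi$:
$$\mathbb E|\mathcal L\cap\mathcal S|=\pi\sum_{c\in\mathcal E}\mathbb E_0[\ell_c\mathbf 1\{c\in\mathcal L\}]\le\pi\sum_{c\in\mathcal E}\sqrt{e\,\mathbb P_0(c\in\mathcal L)}\le\sqrt{e\pi Nj|\mathcal S|}\le\frac{|\mathcal S|}8 .$$
The last step holds because (a) and (b) give $\pi Nj\le4|\mathcal S|/B$.

By Lemma 4, a pair of $\mathcal S$ has mean $+\Delta$ and is not closed early with probability at least $1/2-n\Delta^2/\gamma\ge1/4$. In expectation, at least $|\mathcal S|/8$ such pairs lie outside $\mathcal L$. For each of them, the learner plays $j$ arms of mean zero while an arm of mean $\Delta$ is in the pool. Summing over the sweeps,
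$$\mathbb E\,\mathbf R(T)\ge\frac{nj\Delta|\mathcal S|}{8}\ge\frac18\cdot\frac K{2B^{11}}\cdot\frac N{2B^5}\cdot\frac1{2B}\sqrt{\frac{\gamma T}{2NK}}\ge B^{-18}\sqrt{\gamma NKT}.$$
Since $B\le e^{O((\ln\nu)^{2/3})}$, the theorem follows. ∎
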